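# A Ceiling on NTK Alignment at the Edge of Stability: Noiseless Gradient Descent from Small Initialization in a Spiked Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Cohen and Li observed that large learning rates move the training target toward the leading eigenvectors of the Neural Tangent Kernel (NTK). They explained this in a two-layer linear network, under assumptions on the trajectory. We bound the size of the effect without such assumptions, in a subfamily of their data model: a flat tail of eigenvalues of order $n^a$, with $0.98\le a<1$, below outliers separated by factors of at least 7.

We study exact, constant-step Gradient Descent (GD) at fixed width from vanishing Gaussian initialization, as $n\to\infty$. Let $m>2$ be the limit of the learning rate times the sharpness of the gradient flow solution. There is a sharp threshold $m_*\approx4.09$, the root of a dilogarithm equation. Above it, GD diverges with high probability, although stable minima exist at polynomially larger learning rates. Below it, GD fits the data, but its kernel target alignment is at most 7 times that of gradient flow, and the target stays asymptotically orthogonal to the top NTK eigenvector.

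## 1 Introduction

GD with learning rate $\eta$ often trains at the Edge of Stability (EoS), where the sharpness stays near $2/\eta$ [3]. Jiang, Cohen and Li [9] asked what happens to the eigenvectors of the NTK in this regime. They used two measures.

**Definition 1 (Alignment).** For a kernel matrix $K$ and a unit target vector $\hat y$, the *kernel target alignment* (KTA) is $\hat y^TK\hat y/\|K\|_F$. The alignment of a unit eigenvector $q$ is $\langle q,\hat y\rangle^2$.

In their experiments, larger learning rates raise the KTA and move the target to earlier eigenvectors, an effect they call *alignment shift*. For a two-layer linear network they identify a ratio $\alpha$ that controls the shift. They prove that $\alpha$ increases over a period of sharpness reduction, assuming bounds on the sharpness and the loss along the trajectory.

This gives the direction of the effect but not its size. The landscape leaves a great deal of room, since it contains stable minima at which the target is essentially the top eigenvector. We therefore ask:

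> *How much alignment can the best learning rate produce in this model?*

### 1.1 Overview of Our Main Contributions

All results concern exact, constant-step GD at fixed width, from vanishing initialization, on the data of Assumption 1. They hold with high probability as $n\to\infty$. The normalized learning rate $m$ is scaled so that EoS begins at $m=2$. We treat $m>2$, leaving the outcome at the single value $m=m_*$ open.

1. **The first instability is late.** The first loss spike begins at sharpness $S(m)/\eta$, for an explicit $S(m)>2$. This spike violates the loss bound assumed in [9] (Theorem 1(A)).

2. **The maximal learning rate is $m_*\approx4.09$.** GD fits the data for $m<m_*$. It diverges for $m>m_*$, throughout the remaining range in which stable minima exist, which extends to $m=\Theta(n^{(1-a)/2})$ (Theorem 1(B), (C)).

3. **Alignment improves by only a constant factor.** For $2<m<m_*$ the ratio $\alpha$ does exceed its gradient flow value, by a factor of at least 1.6 near $m_*$. The factor is always below 13. The target passes at most one outlier eigenvalue, although there can be $\Theta(\log n)$ of them (Theorem 2).

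## 2 Related Work

**Alignment at EoS.** The model, the ratio $\alpha$ and the question come from [9], which builds on the phase analyses of [4, 18]. We know of no earlier upper bound on the alignment that GD attains across learning rates in this model.

**Maximal learning rates in linear networks.** Fang, Calhoun and Bi [5] compute the least sharpness $S_{\min}$ of a global minimum. They show that $2/S_{\min}$ is the threshold for convergence from *some* positive-measure set of initializations. In our setting, the threshold from small initialization is lower by an unbounded factor.

The catapult recursion and its threshold 4 are due to Lewkowycz et al. [10]. Liang and Montúfar [11] determine the convergence region of scalar factorization up to a null set. We need divergence along one particular curve, which requires a separate argument.

The closest model is that of Liu et al. [12], who prove convergence at EoS with one large and one small feature. Their target is orthogonal to the large feature, and the weight on that feature is clipped and initialized away from zero.

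**Delayed loss of stability.** Delay in analytic slow–fast systems, and its analysis in complex time, are due to Neishtadt [14, 15]. For maps, see Baesens [1] and Fruchard and Schäfke [6]. We borrow the relief function from this theory. Itin [7] applies the linear entry–exit relation to optimizers and tests it experimentally. Marion [13] and Berthier [2] study EoS fluctuations in continuous-time and perturbative models.

Here the sharpness is driven by the nonlinear dynamics itself, and the unstable coordinate is forced by the target. We prove two-sided estimates for its oscillating part and then follow GD beyond the instability.

## 3 Theoretical Analysis on Two-layer Linear Networks

### 3.1 Setup

**Model setup.** The data are $X\in\mathbb R^{d\times n}$ and $Y=\beta^TX$, with $\beta$ in the span of the inputs. The loss is $\frac1{2n}\|W^{(2)}W^{(1)}X-Y\|^2$, and the hidden width $d_h\ge1$ is fixed. The NTK and the ratio of [9] are
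$$K=\|W^{(2)}\|^2X^TX+X^TW^{(1)T}W^{(1)}X,\qquad \alpha=\|W^{(1)}X\|_F^2/\|W^{(2)}\|^2 .$$
By sharpness we mean $\lambda_{\max}(K)/n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X^TX$, and let $p_i$ be the corresponding eigenvectors of $XX^T$.

**Assumption 1 (Data distribution).** For a fixed $a\in[0.98,1)$ and some $k\ge2$:

- $\lambda_1=\Theta(n)$, and $\lambda_i\le\lambda_{i-1}/7$ for $2\le i\le k$;
- $\lambda_k=\dots=\lambda_n=\Theta(n^a)$;
- $\|Y\|^2=\Theta(n)$, and $|\langle\beta,p_i\rangle|=\Theta(\|\beta\|/\sqrt n)$ for all $i$.

This is a special case of the data distribution in [9]. The index $k$ can be as large as $\Theta(\log n)$.

**Normalization.** Put
$$\mu_i=\frac{\lambda_i}{\lambda_1},\qquad \epsilon=\mu_k=\Theta(n^{a-1}),\qquad b_i=\frac{\eta\lambda_1}{n}\langle\beta,p_i\rangle,\qquad m_n=\Big(\sum_{i\ge k}b_i^2\Big)^{1/2}.$$
Let $c$ and $z_i$ be $W^{(2)T}$ and $W^{(1)}p_i$, multiplied by $\sqrt{\eta\lambda_1/n}$. Training becomes the unit-step GD map $\mathcal G$ of
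$$L(c,z)=\tfrac12\sum_i\mu_i(\langle c,z_i\rangle-b_i)^2 .$$
At width one, $\eta K/n$ is $c^2\operatorname{diag}(\mu)+vv^T$ in the eigenbasis of $X^TX$, where $v_i=\sqrt{\mu_i}\,z_i$.

**Two benchmarks.** Gradient flow from vanishing initialization selects the balanced minimum, where $c^2=\|b\|$. There $\eta$ times the sharpness is $(1+o(1))m_n$. Moreover $\alpha=(1+o(1))\lambda_k$ and $\mathrm{KTA}=(2+o(1))/\sqrt n$. We call $G=\alpha/\lambda_k$ the *gain*.

Much better aligned minima are stable. At $m_n=\epsilon^{-1/2}$, the minimum with $c^2=2/3$ has leading normalized eigenvalues $3/2+o(1)$ and $2/3+o(1)$. Its top eigenvector has alignment $1-o(1)$, and its gain is $\Theta(n^{1-a})$. The same minimum is stable at every smaller learning rate.

On the other hand, every global minimum has normalized sharpness at least $\max(\|c\|^2,\epsilon m_n^2/\|c\|^2)\ge\sqrt\epsilon\,m_n$. Hence the upper bound in the next assumption excludes no learning rate that has a stable minimum.

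**Assumption 2 (Training).** We have $m_n\to m\in(2,\infty]$ and $m_n\le3\epsilon^{-1/2}$. The initial weights are i.i.d. $\mathcal N(0,\sigma^2)$.

Finite $m$ is exactly the scaling $\eta=\Theta(n^{-(1-a)/2})$ of [9]. An event holds *with high probability* if $\lim_{n\to\infty}\liminf_{\sigma\to0}$ of its probability is 1. As in the experiments of [9], we compare runs at equal loss: $T$ denotes the first iteration with $L\le\epsilon L(0)$, where $L(0)$ is the loss at zero weights. Implicit constants may depend on $m$, $a$ and the constants in Assumption 1.

### 3.2 Three Phases of the Training Dynamics

For $0<s<m$ define
$$F_m(s)=\int_0^s\frac{\log|1-w|}{w(1-w/m)}\,dw .$$
This function decreases on $(0,2)$ and increases to $+\infty$ on $(2,m)$. Let $S(m)\in(2,m)$ be its zero. Appendix A.1 shows that $S$ is increasing and that the equation $S(m_*)=4$ has a unique solution $m_*\in(4.09,4.10)$.

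**Theorem 1.** *Under Assumptions 1 and 2, for every $\delta>0$ the following hold with high probability.*

*(A) If $m<\infty$, the loss exceeds $\epsilon^{-0.9}L(0)$ at some iteration. At the first iteration with $L>2L(0)$, $\eta$ times the sharpness is within $\delta$ of $S(m)$.*

*(B) If $m<m_*$, then $T<\infty$.*

*(C) If $m>m_*$, then $T=\infty$ and the loss tends to infinity.*

Assumption 3 of [9] allows the loss to grow only by a factor $O(1/\eta)=O(\epsilon^{-1/2})$. By (A), it fails in our setting for every finite $m>2$.

**Phase I: leaving the origin.** Let $\nu=(\mu_ib_i)_i$, $\rho=1+\|\nu\|$ and $h=2\log\rho$. Then $h=(2+o(1))\epsilon m_n\to0$. Let $\Pi$ project onto the top eigenspace of $D\mathcal G(0)$. All small initializations follow one curve, and differ only by a time shift and a hidden direction.

**Lemma 1.** *At width one there is a solution $\Theta(t)=(c(t),z(t))$ of $\Theta(t+1)=\mathcal G(\Theta(t))$, $t\in\mathbb C$, which is an odd entire function of $\zeta=\rho^t$ with real coefficients. It depends continuously on the data, and*
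$$\Theta=\zeta\,(1,\nu/\|\nu\|)+O(|\zeta|^3/h)\qquad\text{for }|\zeta|\le h .$$
*At any width, suppose $\Pi\theta_0=\rho^{\phi}\,\mathbf e\otimes(1,\nu/\|\nu\|)$ for a unit vector $\mathbf e\in\mathbb R^{d_h}$. Then $\mathcal G^{j+l}(\rho^{-j}\theta_0)\to\mathbf e\otimes\Theta(\phi+l)$ as $j\to\infty$, for each integer $l$.*

Along this curve, $(z_i)_{i\ge k}$ is a scalar $u$ times the unit vector $(b_i)_{i\ge k}/m_n$. Write $x=z_1$. The update is
$$\begin{aligned}z_i'&=(1-\mu_ic^2)z_i+\mu_ib_ic\qquad(i<k),\\ u'&=u+\epsilon c(m_n-cu),\\ c'&=c+\epsilon u(m_n-cu)+\textstyle\sum_{i<k}\mu_iz_i(b_i-cz_i).\end{aligned}\tag{1}$$

**Phase II: sharpening past the threshold.** The normalized sharpness $c^2$ grows logistically toward $m_n$. Deviations in $x$ are multiplied by $1-c^2$ at each step. Their accumulated logarithmic growth up to sharpness $s$ is about $F_m(s)/h$, which returns to zero at $S(m)$. The main technical step is to show that the forcing $b_1c$ and the feedback on $c$ do not move this exit point.

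**Lemma 2.** *Let $S=S(m)$. There are real times $t_*=t_*(n)$ such that $L(\Theta(t))/L(0)$ is bounded away from zero for $t\le t_*$. Every subsequence has a further subsequence along which, locally uniformly in $w\in\mathbb R$,*
$$(c,x)(t_*+w)\to(\hat c,\hat x)(w),\qquad u(t_*+w)\to\sqrt S,\qquad \|(z_i)_{1<i<k}(t_*+w)\|\to0 .$$
*The limit is real analytic, $\hat x\not\equiv0$, and $(\hat c,\hat x)(w)\to(\sqrt S,0)$ geometrically as $w\to-\infty$. A unit shift in $w$ acts by*
$$\Phi(c,x)=\big(c(1-x^2),\,x(1-c^2)\big).$$

**Phase III: the catapult.** The outcome now depends on whether $S$ is below or above 4.

**Lemma 3.** *Let $S>2$. For almost every point on the local unstable curve of $\Phi$ at $(\sqrt S,0)$, the orbit $(c_j,x_j)$ never meets the axes. Moreover, $\lim_j(c_j^2+x_j^2)\le2$ if $S<4$, and $|c_j|,|x_j|\to\infty$ if $S>4$.*

### 3.3 A Ceiling on the Alignment Shift

For $m<m_*$, more spikes can follow the first. Two potential functions let us control all of them at once.

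**Theorem 2.** *Let Assumptions 1 and 2 hold with $2<m<m_*$, and let $\delta>0$. With high probability, at time $T$,*
$$\frac{S(m)-2}{m}-\delta\ \le\ \sqrt G-\frac1{\sqrt G}\ \le\ \frac m2+\frac{4.6}m+\delta .$$
*In particular $1<G<13$ with high probability. Furthermore,*
$$\mathrm{KTA}=\frac{1+G+o(1)}{\sqrt n},$$
*and the NTK eigenvectors whose index $i$ satisfies $\lambda_i\ge15\lambda_k$ have total alignment $o(1)$. These include the first eigenvector and all of the first $k-2$.*

The lower bound confirms the direction of the effect predicted in [9], with no assumption on the trajectory. It gives $G\ge1.6$ for $m$ close to $m_*$. By the upper bound and Theorem 1(C), tuning $m\ne m_*$ cannot raise the gain beyond a constant, whereas stable minima offer $\Theta(n^{1-a})$.

## 4 Conclusion and Future Work

In this model, noiseless GD from small initialization survives only up to about 2.05 times the learning rate at which EoS begins. This limits the alignment shift to a constant factor.

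The theorems use exact arithmetic and a diverging spike ratio, so they do not contradict the experiments of [9]. The delay rests on an exponentially small oscillation, which rounding or sampling noise should overwhelm once the spike ratio is large. It would be interesting to find the noise level at which the ceiling disappears. The restriction $a\ge0.98$ comes from crude polynomial estimates, and we expect that it can be relaxed.

## A Detailed Analysis and Proofs for the Three Phases

Write $b_{\rm out}=(b_i)_{i<k}$ and $z_{\rm out}=(z_i)_{i<k}$. We have $n^{-1/2}\lesssim\epsilon^{25}$, $k=O(\log n)$, $m_n\lesssim h/\epsilon$ and $\epsilon\lesssim h\lesssim\sqrt\epsilon$. Hence, for large $n$,
$$\|b_{\rm out}\|\le h^{24},\qquad \log(1/|b_1|)=O(\log(1/h)).\tag{2}$$

### A.1 The exit level

**Lemma 4.** *The function $S$ is continuous and strictly increasing on $(2,\infty]$, and $S<14$. We have $4.09<m_*<4.1$, and $S(m)>m-0.3$ for $m\le4.1$.*

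*Proof.* Continuity is clear. For $m'<m$, the integrand of $F_{m'}$ is that of $F_m$ times a positive increasing function. The integrand changes sign once, from negative to positive, so $S(m')<S(m)$.

For $1\le s<m$, partial fractions give
$$F_\infty(s)=\tfrac12\log^2s+\mathrm{Li}_2(1/s)-\pi^2/3,$$
$$F_m(s)-F_\infty(s)=\int_0^s\frac{\log|1-w|}{m-w}\,dw=\log(m-1)\log\frac m{m-s}+F_\infty\Big(\frac m{m-1}\Big)+\mathrm{Li}_2\Big(\frac{m-s}{m-1}\Big).$$
These formulas give $F_\infty(14)\approx0.265$, $F_\infty(4)\approx-2.061$, $F_{4.09}(4)\approx0.012$ and $F_{4.1}(4)\approx-0.088$.

The last claim is trivial for $m\le2.3$. For $2.3<m\le4.1$, we have $F_m(m-0.3)\le-2.06+\log(2.8)\log7<0$. ∎

### A.2 Analysis of Phase I and Proof of Lemma 1

This is Poincaré's construction [16]. The map $\mathcal G$ is its linearization $\mathcal A$ plus a cubic term with dimension-free bounds. The matrix $\mathcal A$ is symmetric, with eigenvalues $1$ and $1\pm\|\nu\|$. Its top eigenspace consists of the vectors $\mathbf e\otimes(1,\nu/\|\nu\|)$ with $\mathbf e\in\mathbb R^{d_h}$.

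Put $H_j(\theta)=\mathcal G^j(\rho^{-j}\theta)$ on the complex ball $\|\theta\|^2\le\delta_1h$, where $\delta_1$ is a small constant. Since $\sum_l\rho^{-2l}\lesssim1/h$, induction gives
$$\|\mathcal G^l(\rho^{-j}\theta)\|\le2\rho^{l-j}\|\theta\|\qquad(l\le j).\tag{3}$$
It follows that $H_j$ is 2-Lipschitz and that $\|H_j(\theta)-(\mathcal A/\rho)^j\theta\|\lesssim\|\theta\|^3/h$.

Now $H_{j+l}(\theta)=H_j(\rho^jH_l(\rho^{-j}\theta))$. On a smaller ball, therefore,
$$\limsup_{l\to\infty}\|H_{j+l}(\theta)-H_j(\Pi\theta)\|=O(\rho^{-2j})$$
uniformly. So $H_j$ converges to a holomorphic map $H=H\circ\Pi$, locally uniformly in the data as well. The relation $H(\rho\theta)=\mathcal G(H(\theta))$ extends both $H$ and the convergence to all $\theta$.

Set $\Theta(t)=H(\rho^t(1,\nu/\|\nu\|))$. The remaining claims, and the form (1), hold because $\mathcal G$ is odd and real, preserves rank-one weights, and preserves the tail direction. ∎

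### A.3 Analysis of Phase II and Proof of Lemma 2

Put $\kappa=1/m_n$, and write $ht=\xi+iy$ with $|y|\le\pi$. Define the logistic reference solution and its relief by
$$c_0(t)=\frac{e^{ht/2}}{\sqrt{1+\kappa e^{ht}}},\qquad s_0=c_0^2,\qquad R(t)=h\int_0^\infty\log|1-s_0(t-w)|\,dw .$$
For real $t$ we have $R=F_{m_n}(s_0)$. Let
$$\Lambda=14h\log(1/h),\qquad\Omega=\{t:\ |y|\le\pi,\ R(t)\le\Lambda\}.$$

**Lemma 5.**

*(a) For $0<\Lambda'\le2\Lambda$, the set $\{R\le\Lambda'\}$ has the form $\{\xi\le\Xi(y)\}$, with $\Xi$ continuous, even and nonincreasing in $|y|$. We have $|1-s_0|>1$ wherever $R\ge0$, and $R>0$ wherever $|y|\ge\pi/2$.*

*(b) On these sets, $\xi\le O(1)$, $|s_0|\asymp e^\xi$ and $|R|\lesssim e^\xi$.*

*(c) If $R\le0$, then $\operatorname{Re}(1/s_0)>1/14$.*

*Proof.* Put $\varrho=\operatorname{Re}(1/s_0)=\kappa+e^{-\xi}\cos y$. Then $|1-s_0|>1$ if and only if $\varrho<1/2$. Along a horizontal line, $R$ therefore starts from 0, decreases at first only if $|y|<\pi/2$, and then increases to infinity. Also $\partial_yR=-\arg(1-s_0)\in(0,\pi)$ for $0<y<\pi$. This proves (a).

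For (b), note that $\Xi(0)=O(1)$ and $\Xi(\pi/2)\to-\infty$, while $|1+\kappa e^{ht}|\ge1$ for $|y|\le\pi/2$.

For (c), we may assume $|y|<\pi/2$. Along the horizontal line,
$$|1-s_0|^2=1+\vartheta(\varrho)\frac{1-2\varrho}{\varrho^2},\qquad\vartheta(\varrho)=\frac1{1+(1-\kappa/\varrho)^2\tan^2y}.$$
The logarithm is concave, $\vartheta$ is nonincreasing, and $\log|1-1/\varrho|$ changes from positive to negative at $\varrho=1/2$. Hence
$$\log|1-s_0|\ge\vartheta(\varrho)\log|1-1/\varrho|\ge\vartheta(1/2)\log|1-1/\varrho| .$$
Integrating against $d\varrho/(\varrho-\kappa)$ gives $R\ge\vartheta(1/2)F_{m_n}(1/\varrho)$. So $R\le0$ forces $1/\varrho\le S(m_n)<14$. ∎

Define $P(t)=\prod_{j\ge1}(1-c(t-j)^2)$.

**Lemma 6.** *For large $n$, the following hold on $\Omega$.*

*(a) $c/c_0$ and $u/c_0$ are $1+O(h)$. Also $|x|\lesssim h^3$ and $\|(z_i)_{1<i<k}\|\lesssim h^9$.*

*(b) $1-c^2$ has exactly one zero $t_1$, which is real and simple. With $d(t)=\min(1,\operatorname{dist}(t,t_1+\mathbb Z))$,*
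$$h^3\lesssim\frac{|P(t)|}{d(t)\,e^{R(t)/h}}\lesssim h^{-3}\qquad\text{wherever }R\ge0.\tag{4}$$

*(c) There is a number $A$ with $1\le A\lesssim1/h$ such that, for $|y|\le3\pi/4$ and $\Lambda/2\le R\le\Lambda$,*
$$x(t)=-b_1P(t)\big[A\cot\pi(t-t_1)+O(h/d(t))\big].\tag{5}$$

*Proof.* We first argue under the hypothesis
$$\sup_\Omega\|z_{\rm out}\|\le h^2,\tag{H}$$
which Step 5 removes.

*Step 1: the slow variables.* For $|\zeta|\le h$, the estimate on $c$ and $u$ is Lemma 1. For $|\zeta|\ge h/2$, (H) and (2) make the outlier sum in (1) of size $O(h^4)=O(h^3|c_0|)$. The reference solution satisfies
$$c_0(t+1)=\rho\,c_0\big(1+\kappa(\rho^2-1)s_0\big)^{-1/2}=c_0\big[1+\epsilon(m_n-s_0)+O(h^2|s_0|+h^3)\big].$$
So the relative error $E=\max(|c-c_0|,|u-c_0|)/|c_0|$ obeys, as long as $E\le1$,
$$E(t+1)\le(1+O(h|s_0|))E(t)+O(h^2|s_0|+h^3).$$
By Lemma 5(b), there are $O(h^{-1}\log(1/h))$ steps and $\sum h|s_0|=O(1)$. Hence $E=O(h)$. In particular,
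$$\sum_{j\ge0}|c(t-j)|\lesssim1/h.\tag{6}$$

*Step 2: the product.* The function $1-s_0$ has one simple zero in the strip. A disc around it, of fixed radius in the variable $ht$, lies in $\Omega$. Rouché's theorem gives a unique zero $t_1$ of $1-c^2$, within $O(1)$ of that zero. It is real by symmetry.

Let $s_1$ be the real translate of $s_0$ with $s_1(t_1)=1$. Then $(1-c^2)/(1-s_1)=1+O(h|s_0|)$ outside the disc, and also inside it by the maximum principle. Thus
$$|P(t)|\asymp\prod_{j\ge1}|1-s_1(t-j)|.$$

On a horizontal line, $|1-s_1|^2$ is a ratio of quadratics in $e^\xi$, so it has at most three monotone pieces. The function $\log\max(|1-s_1|,h)$ therefore has total variation at most $3\log(1/h)+O(1)$. Its sum and its integral differ by at most this amount.

The remainder $\log\min(1,|1-s_1|/h)$ is supported within $O(1)$ of $t_1$, where $|1-s_1|\asymp h|t-t_1|$. When $R(t)\ge0$, its integral is $O(1)$ and its sum is $\log d(t)+O(1)$. At such points the translation changes $R/h$ by $O(1)$. This proves (4).

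*Step 3: the oscillating part.* Put $f(t)=c(t-1)/P(t)$. Solving the first line of (1) gives
$$x(t)=b_1P(t)\sum_{j\ge0}f(t-j).\tag{7}$$
Fix $t\notin t_1+\mathbb Z$ as in (c).

By Lemma 5(b), only $O(h^{-1}\log(1/h))$ points of the lattices $t+\mathbb Z$ and $t_1+\mathbb Z$ have $R\in[\Lambda/4,2\Lambda]$. Choose $\Lambda'\in[\Lambda/2,\Lambda]$ at distance $\gtrsim h^2$ from all their $R$-values. Near the curve $\Gamma=\{R=\Lambda'\}$, the function $R$ is $O(h)$-Lipschitz in $t$. So $\Gamma$ stays at distance $\gtrsim h$ from both lattices.

Let $\chi=\cot\pi(t-t_1)$, so that $|\chi|\lesssim1/d(t)$. The kernel $\cot\pi(w-t)+\chi$ vanishes on $t_1+\mathbb Z$, and so cancels the poles of $f$. Also $f$ decays exponentially to the left. The residue theorem on $\Omega'=\{R\le\Lambda'\}$ gives
$$\sum_{w\in(t+\mathbb Z)\cap\Omega'}f(w)=\frac1{2i}\oint_{\partial\Omega'}f(w)\,[\cot\pi(w-t)+\chi]\,dw.\tag{8}$$
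The left side differs from the sum in (7) only by terms with $R\ge\Lambda/2$. By (4) and (6), these total $O(h^3/d(t))$.

On $\Gamma$, (4) gives $|f|\lesssim h^{7-3-1}|c|$, and the kernel is $O(1/(h\,d(t)))$. Each half of $\Gamma$ is monotone, so $\int_\Gamma|c|\,|dw|\lesssim1/h$. Hence $\Gamma$ contributes $O(h/d(t))$.

The rest of the boundary consists of the two rays $y=\pm\pi$. On them $\zeta$ is imaginary. Since $c$ is odd with real coefficients, Step 1 gives $c=\pm i|c|$ exactly. Consequently $P\ge1$ and $f=\pm i|f|$, so there is no cancellation along a ray. Also $\cot\pi(w-t)=\mp i+O(e^{-1/h})$.

Let $A$ be the integral of $|f|$ over the upper ray of $\Omega$. Truncating the ray at $\Gamma$ changes $A$ by $O(h^3)$. Up to admissible errors, the rays contribute
$$\frac1{2i}\big[-iA(i+\chi)-iA(-i+\chi)\big]=-A\chi .$$
We have $A\lesssim1/h$ because $P\ge1$. On the part of the ray where $e^\xi\le h$, we have $P=O(1)$, so $A\gtrsim h^{-1/2}$. This proves (5).

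*Step 4: improving (H).* On $\{R=\Lambda,\ |y|\le3\pi/4\}$, (4) and (5) give $|x|\lesssim|b_1|h^{-18}$. For $|y|\ge\pi/2$, every point in (7) has $R>0$, so (4) and (6) give $|x|\lesssim|b_1|h^{-21}$. These two cases cover $\partial\Omega$. The maximum principle and (2) give $|x|\lesssim h^3$ on $\Omega$.

For $1<i<k$,
$$z_i(t)=\mu_ib_i\sum_{j\ge1}c(t-j)\prod_{l=1}^{j-1}\big(1-\mu_ic(t-l)^2\big).$$
Where $R\le0$, Lemma 5(c) and $\mu_i\le1/7$ give $|1-\mu_is_0|\le1$. Where $R>0$, convexity gives $|1-\mu_is_0|\le|1-s_0|$, and the product of these upper bounds is $O(e^{\Lambda/h})$. Replacing $s_0$ by $c^2$ costs a bounded factor. Hence $|z_i|\lesssim|b_i|h^{-15}$, which completes (a).

*Step 5: removing (H).* Scale $b_{\rm out}$ by a parameter running from 0 to 1. Keep $m_n$ and $\rho$ fixed by a negligible adjustment of $\epsilon$. Then $\Omega$ is fixed, and it is bounded in the $\zeta$-plane. So $\sup_\Omega\|z_{\rm out}\|$ varies continuously, starting from 0. Whenever it is at most $h^2$, Steps 1–4 show that it is $O(h^3)$. Therefore (H) holds throughout. ∎

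*Proof of Lemma 2.* Choose $t_0\in t_1+\mathbb Z$ with $R(t_0)=\frac34\Lambda+O(h)$. Then $S_n:=s_0(t_0)\to S$.

Consider $\tilde P=P/\sin\pi(t-t_1)$ on a disc about $t_0$ whose radius is a small multiple of $\log(1/h)$. By (4), $\log|\tilde P|$ is harmonic and $O(\log(1/h))$ there. The gradient estimate for harmonic functions shows that it varies by $O(1)$ on $|t-t_0|\le2$. On this smaller disc, (5) reads
$$x=-b_1A\tilde P\,[\cos\pi(t-t_1)+O(h)].$$
Put $B_j=\max_{|w|\le2}|x(t_0+j+w)|$ and $a_j=|x(t_0+j)|$. We obtain
$$|b_1|/h\le a_0\asymp B_0\lesssim h^3 .$$

Fix a small constant $\delta_0$, and let $J$ be the first index with $B_J\ge\delta_0$. Put $e_j=(j+1)h+\sum_{l<j}B_l^2$. For $j\le J$, induction in (1) gives, on the $j$-th disc,
$$c=\sqrt{S_n}+O(e_j),\qquad u=\sqrt{S_n}+O((j+1)h).\tag{9}$$
The other outliers stay $O(h^8)$, because $|1-\mu_ic^2|<1$ there. Both $B_j$ and $a_j$ satisfy a recursion of the form
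$$B_{j+1}=(S_n-1+O(e_j))B_j+O(|b_1|).$$
Since $S>2$, both grow geometrically. By (2), $J=O(\log(1/h))$. Hence $\sum_{j\le J}e_j=O(\delta_0^2)+o(1)$, which closes the induction. Since also $\sum_j|b_1|/a_j=O(h)$, we get $a_J\asymp B_J\asymp\delta_0$.

Set $t_*=t_0+J$, and note that $J\to\infty$. The functions $(c,x)(t_*+w)$ are locally bounded on $|\operatorname{Im}w|<1$. Montel's theorem gives a subsequential limit, with $\hat x(0)\ne0$. Its stated properties follow from (1), (9) and the geometric growth of $B_j$.

Finally, for real $t\le t_*$ we have $cu\le S+O(\delta_0^2)+o(1)$. Since $S<m$, the tail part of the loss stays above a fixed fraction of $L(0)$. ∎

### A.4 Analysis of Phase III and Proof of Lemma 3

At $(\sqrt S,0)$, the Jacobian of $\Phi$ is $\operatorname{diag}(1,1-S)$. We use the strong unstable manifold theorem [8, 17]: the nearby points with a local backward orbit converging geometrically to this fixed point form a curve tangent to the $x$-direction. The curve is analytic [16].

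Put $r=cx$, $N=c^2+x^2$ and $Q=N-4$. The catapult identities [10] are
$$Q'=Q(1+r^2),\qquad r'=r(1-N+r^2).$$
Each $r_j$ is analytic and not identically zero on the curve. So almost every orbit has $r_j\ne0$ for all $j$.

Suppose that $Q_0\ne0$ and that $N_j$ is bounded. Then $\sum r_j^2<\infty$ and $N_j$ converges. The limit is at most 2, since otherwise $|r_j|$ would eventually increase. This settles the case $S<4$. For $S>4$ it shows that $N_j\to\infty$, and it remains to prove that both coordinates become large.

*An invariant cone.* On $N>4$, write $(c,x)=\sqrt N(\cos\psi,\sin\psi)$. Put
$$I=c^2-x^2,\qquad p=Q/N,\qquad v=\sqrt{N'/N}=\sqrt{1+pr^2}.$$
Describe tangent vectors by $\ell=\sqrt N\,d\psi$ and $q=dQ/Q$. Differentiating $\Phi$ gives
$$-v\ell'=\mathsf t\,\ell+\mathsf e\,q,\qquad vq'=\mathsf b\,\ell+\mathsf a\,q,$$
where
$$\mathsf t=Q+2+v^2,\quad \mathsf e=\frac{prI}{\sqrt N},\quad \mathsf b=\frac{2vrI}{\sqrt N(1+r^2)},\quad \mathsf a=v\Big(1+\frac{2pr^2}{1+r^2}\Big).$$

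We claim that the cone $|q|\le|\ell|$ is invariant. By symmetry we may take $rI\ge0$. By convexity it suffices to check $|\mathsf b\pm\mathsf a|\le\mathsf t\pm\mathsf e$.

We use $|I|\le N$, $Q\ge4p$, $v\le1+pr^2/2$ and $2v|r|\le(1+p)(1+r^2)$. They give
$$\mathsf a\le v+p(1+p)|r|\le v^2+p+p^2,\qquad \mathsf e\le\sqrt{(v^2-1)Q},$$
$$\mathsf b\le(1+p)\sqrt N=(Q+2)\sqrt{1-p}\le Q+2-p-2p^2 .$$
Thus $\mathsf a+\mathsf b\le\mathsf t$. Next,
$$\mathsf a+\mathsf e\le v(1+2p)+\tfrac12(v^2-1+Q)\le v^2+\tfrac Q2+2p+2p^2\le\mathsf t .$$
Finally, since $\mathsf b\le2\sqrt N\le Q/2+4$ and $\mathsf a\ge1$,
$$\mathsf b+\mathsf e-\mathsf a\le\big(\tfrac Q2+4\big)+\big(v^2-1+\tfrac Q4\big)-1\le\mathsf t .$$
This proves the claim. Moreover $\mathsf t-\mathsf e\ge(Q+v^2)/2\ge v\sqrt Q$, so $|\ell'|\ge\sqrt Q\,|\ell|$ in the cone. The local unstable curve is tangent to the circle $N=S$, so it lies in the cone, as do all its images.

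*Counting the surviving arcs.* Outside $\mathcal X=\{\min(c^2,x^2)\le2\}$, both coordinates grow geometrically. Since $N_j\to\infty$, it suffices to show that almost every point of a cone arc in $\mathcal X\cap\{N>104\}$ eventually leaves $\mathcal X$.

That set consists of four disjoint half-strips. Consider one with $|x|\le\sqrt2$. There
$$|dx|=|\ell\cos\psi+xpq/2|\ge|\ell|/4 .$$
So $x$ is strictly monotone along the arc, and the $\ell$-length of the arc is at most 12.

The image of the arc meets the axes only when $x\in\{0,\pm1\}$. By monotonicity, every component of the image inside $\mathcal X$ either contains an endpoint or crosses an axis. Hence there are at most five components.

After $j$ steps, the surviving points therefore form at most $5^j$ arcs of length at most 12. Lengths have expanded by at least $10^j$. So the survivors have initial measure at most $12\cdot2^{-j}$, which tends to zero. ∎

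### A.5 Proof of Theorem 1, Parts (A) and (C)

*From phases to random initialization.* The law of the norm of the $\Pi$-projection of a standard Gaussian has a density that depends only on $d_h$. Since $\log\rho\to0$, the phase $\phi\bmod1$ in Lemma 1 tends to the uniform law in total variation, uniformly in $\sigma$.

For fixed $n$, Lemma 1 transfers strict inequalities on finitely many iterates of $\Theta$ to the network as $\sigma\to0$. By (3), all earlier iterates stay near the origin. The loss equals a given threshold for only countably many phases. It therefore suffices to prove our claims along $\Theta$ for a set of phases whose measure tends to 1.

We may do this along the subsequences of Lemma 2. For very negative $w$, the limit $(\hat c,\hat x)(w)$ lies on the local unstable curve. Since $\hat x$ is analytic and nonconstant, Lemma 3 applies for almost every $w\bmod1$. Fix such a phase. Bounded convergence then gives the statement about measure.

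*Part (A).* At every fixed step of the limit orbit, $cx$ has a nonzero limit. Since $L(0)\asymp\epsilon$, we get $L/L(0)\gtrsim1/\epsilon$ at that step. Before $t_0$, Lemma 6 gives $L\le(1+o(1))L(0)$. So the loss first exceeds $2L(0)$ at a time $t\ge t_0$ with $t_*-t\to\infty$. At that time $x\to0$ and, by (9), $c^2\to S$.

*Part (C).* Here $S>4$. For large $n$, the orbit reaches $|c|,|x|\ge10$ within a bounded number of steps after $t_*$. By Lemmas 2 and 3, it does not stop before then.

Put $V^2=\sum_i\mu_iz_i^2\ge x^2$. Since $\sum_i\mu_ib_i^2\le10$,
$$|c'|\ge|c|(V^2-1)-4V\ge2|c|,\qquad |x'|\ge|x|(c^2-1)-|c|\ge2|x| .$$
Thus $c^2$ and $V^2$ tend to infinity. With $\theta$ denoting all the weights, so does $L/(1+\|\theta\|^2)$.

To transfer this to the network, we show that divergence follows from an open condition at any width. Let $Z=(z_1,\dots,z_n)$, $e=Z^Tc-b$ and $q=(\mu_ie_i)_i$. Then
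$$e'=e+(2L+\langle b,q\rangle)q-(Z^TZ+\|c\|^2I)q .$$
Fix $n$, and suppose $L>C(1+\|\theta\|^2)$ for a large $C$. The term $2Lq$ dominates, so $L'\ge C_1L^3$. Also $1+\|\theta'\|^2\le C_2L(1+\|\theta\|^2)$. Here $C_1,C_2>0$ do not depend on $C$. For large $C$, this open set is therefore invariant, and $L\to\infty$ on it. ∎

## B Proof of Theorem 2 and of Theorem 1, Part (B)

Now $m<m_*$, so $S<4$ and $h\asymp\epsilon$. Fix a phase as in Appendix A.5 and a sufficiently small $\delta>0$. Define
$$r=cx,\quad N=c^2+x^2,\quad g=\epsilon(m_n-cu),\quad M=N+g^2/\epsilon,\quad \Psi=u^2-M .$$
By Lemmas 2–4, there is a step before $T$ at which $N\le2+\delta$, $u^2=S+o(1)$ and
$$\Psi\ge S-2-2\delta>\max(0,m-2.3).\tag{10}$$
We follow the orbit from this step until $T$, for at most $\epsilon^{-4}$ steps, and as long as $M\le3.31$ and $u^2\le20$. We will see that only $T$ can end this period.

Throughout the period, $g=O(\epsilon)$ and $M=N+o(1)$. The other outliers remain $O(h^8)$, because $|1-\mu_ic^2|\le1$. So (1) becomes
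$$x'=x-cr+O(\epsilon^4),\qquad c'=c-xr+gu+O(\epsilon^4),\qquad u'=u+gc .$$
Also $2L=r^2+g^2/\epsilon+O(\epsilon^4)$. Before $T$, this gives $r^2+g^2\ge\epsilon^3$.

Expanding the updates, with errors $o(r^2+g^2)$ in each line,
$$\begin{aligned}\Delta N&=-(4-N)r^2+2gcu-2guxr+g^2u^2,\\ \Delta(g^2/\epsilon)&=2guxr-2g^2(u^2+c^2),\\ \Delta(u^2)&=2gcu+g^2c^2 .\end{aligned}$$
With the same errors, therefore,
$$\Delta\Psi=(4-N)r^2+g^2(u^2+3c^2),\tag{11}$$
$$\Delta(u^2+2M)=-2(4-N)r^2+6gcu-g^2(2u^2+3c^2).\tag{12}$$

Since $u^2\ge\Psi$, (10) and (11) give $\Delta\Psi\gtrsim r^2+g^2$ by induction. Hence $\sum(r^2+g^2)=O(1)$, and the period lasts $O(\epsilon^{-3})$ steps. In one step, $u^2$ changes by $o(1)$ and $M$ rises by at most $o(1)$.

**Claim.** *If $M\ge1$ and $u^2M\ge m^2+\delta$, then neither $u^2+2M$ nor $M$ increases.*

Since $3\Delta M=\Delta(u^2+2M)-\Delta\Psi$, it suffices to show that the right side of (12) is at most a negative constant times $r^2+g^2$. This is clear if $gcu\le0$. Otherwise $0<cu<m_n$, so $x^2\gtrsim\delta$. There are two cases.

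- If $c^2\ge0.01$, then $r^2$ is bounded below while $g\to0$, so the first term dominates.
- If $c^2<0.01$, then $(4-N)x^2\ge0.69\cdot3.3>9/4$. So the quadratic form $-2(4-N)r^2+6r(gu)/x-2(gu)^2$ in $(r,gu)$ is uniformly negative definite.

This proves the claim.

**The sharpness stays bounded.** If $M\ge3.3$, then (10) and $m<4.1$ give
$$u^2M=(\Psi+M)M\ge3.3(m+1)\ge m^2+0.02 .$$
By the claim, $M\le3.3+o(1)$ throughout.

**The imbalance stays bounded.** Let $D=\|z\|^2-c^2$, so that $D\le u^2+M+o(1)$. We show that
$$D\le m^2/2+4.6+O(\delta).\tag{13}$$
Put $U=(m^2+\delta)/(2-\delta)$. The bound is immediate when $u^2<U$, and this holds at the start because $S<m<U$.

Consider a maximal time interval on which $u^2\ge U$. It begins with $u^2=U+o(1)$. While $M\ge2-\delta$, the claim gives $u^2+2M\le U+6.6+o(1)$, which implies (13).

Once $M<2-\delta$, the claim keeps $M<2-\delta/2$ for the rest of the interval. At the first such step, $u^2\le U+2.6+2\delta+o(1)$. Since $\sum r^2=O(1)$, within $O(\epsilon^{-1/2})$ further steps either the interval ends or $r^2\le\sqrt\epsilon$. During these steps $u$ moves by $o(1)$, so (13) still holds.

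At that point $L=o(1)$. The Hessian of $L$ then has norm at most $N+o(1)\le2-\delta/3$ along the next step, so
$$L'\le L-(\delta/6)\|\nabla L\|^2 .$$
By induction this persists, and $\sum\|\nabla L\|^2=o(1)$ over the rest of the interval. The exact identity $\Delta D=\|\nabla_zL\|^2-(\partial_cL)^2$ shows that $D$ changes by $o(1)$. This proves (13).

In particular $u^2\le D+c^2<17$. So the period ends at $T$, which proves Theorem 1(B).

**The kernel at time $T$.** Now $L\le\epsilon L(0)$, so $cu=m+o(1)$. Thus $|c|$ is bounded below and $x=O(\epsilon)$. It follows that $G=u^2/c^2+o(1)$, and that both $D$ and $\Psi$ equal $u^2-c^2+o(1)$. Therefore
$$\sqrt G-\frac1{\sqrt G}=\frac{u^2-c^2}m+o(1).$$
The two bounds on $G$ follow from (10) and (13), after renaming $\delta$. On $[2,4.1]$ we have $m/2+4.6/m\le3.3<\sqrt{13}-1/\sqrt{13}$, so $G<13$.

Finally, let $\hat y$ be the unit target in the eigenbasis of $X^TX$. By (2), it is within $o(\epsilon)$ of the unit tail direction. So the NTK is proportional to
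$$\tilde K=\operatorname{diag}(\mu)+\epsilon G\,\hat y\hat y^T+o(\epsilon),$$
with the error measured in operator norm. Hence
$$\|\tilde K\hat y-\epsilon(1+G)\hat y\|=o(\epsilon),\qquad\|\tilde K\|_F=(1+o(1))\,\epsilon\sqrt n,$$
where the second identity uses $n\epsilon^2\to\infty$. This gives the formula for the KTA.

Since $\tilde K\succeq\operatorname{diag}(\mu)$, its $i$-th eigenvalue is at least $\mu_i$. If $\mu_i\ge15\epsilon$, that eigenvalue exceeds $\epsilon(1+G)$ by at least $\epsilon$. The projection of $\hat y$ onto all such eigenvectors therefore has norm $o(1)$. ∎
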